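\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\loc}{loc}
\DeclareMathOperator{\chk}{chk}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{Bandits with binary latent states and imperfect feedback: undecidability and EXPTIME-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the exact control of projects whose latent state is binary and is observed with noise. We first prove that discounted partially observed Markov decision processes are undecidable with only two latent states. For every rational discount factor there is a fixed model, in which a controller chooses among finitely many noisy tests and decides when to access a channel, such that no algorithm can tell whether the optimal value at a given rational belief reaches a given rational target. From a suitable rational prior, every optimal policy for this model is uncomputable. Three signal values suffice when tests leave the state unchanged, and two suffice when a test may alter it. We then turn to the standard restless bandit model of opportunistic spectrum access, with independent, positively correlated two-state channels, one-sided ACK/NACK feedback and one activation per period. We prove that computing its optimal value, to an accuracy specified in binary, is EXPTIME-complete. This holds for every fixed rational ACK probability, including perfect feedback, and it excludes polynomial-time algorithms unconditionally.
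\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A project with a good/bad latent state is the simplest object of partially observed control, since everything known about it is summarized by one number, the belief that it is good. Such projects model channels in opportunistic spectrum access (OSA), machines under inspection, and tests between two hypotheses. When several of them compete for one sensor, the result is a restless bandit problem in the sense of Whittle \cite{whittle}.

Ni\~no-Mora \cite{nm} studies this problem under one-sided ACK/NACK feedback. He develops methods for evaluating threshold policies and a priority index, and suggests extending them to other models with a real-valued belief. His program, like much of the literature, rests on two expectations. The first is that a single binary project can be solved exactly, because its belief is one-dimensional. The second is that the multi-project problem is intractable, which is the reason for settling for an index policy.

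We show that the first expectation fails once the controller can choose among several sensing modes, for instance among operating points of a detector as in \cite{czs}. There may then be no computable optimal policy at all. We also prove the second expectation, for exactly the model of \cite{nm}, and identify the complexity class.

\subsection{Related work on binary-state models and their complexity}

\subsubsection{Structural results}
Under perfect sensing, Liu and Zhao \cite{lz} proved indexability, and Ahmad et al.\ \cite{ahmad} proved that myopic sensing is optimal for identical, positively correlated channels. Imperfect feedback is treated under parameter restrictions in \cite{mmg,lwz} and through partial conservation laws in \cite{nm}. Li \cite{li} recently proved Ross's threshold conjecture for a related search problem with two states and two actions. Guha, Munagala and Shi \cite{gms} gave a $(2+\epsilon)$-approximation for heterogeneous channels with perfect sensing under the average criterion.

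\subsubsection{Closest work on lower bounds}
Madani, Hanks and Condon \cite{mhc} proved that discounted partially observed Markov decision processes (POMDPs) are undecidable. Their reduction starts from probabilistic automata, for which undecidability is known with 46 states \cite{bc} and more recently with six or seven \cite{rote}. These constructions store a computation in a multidimensional belief and make no use of observations. We know of no earlier undecidability result for two latent states.

Papadimitriou and Tsitsiklis \cite{pt} proved that restless bandits are PSPACE-hard. Their theorem is often cited in work on OSA, but its projects have many states and action-dependent transitions. It does not cover two-state channels on which the controller acts only by observing them.

\subsubsection{Sources of the techniques}
Solving a stopping problem by a change of measure that leaves a function to be maximized pointwise is the method of Beibel and Lerche \cite{bl}. Replacing a zero test by a branch that empties the other counters goes back at least to Lincoln et al.\ \cite{lmss}. Undecidable two-player lattice games without control states appear in \cite{lw,npr}. Our second reduction uses the interactive proofs of Fortnow and Lund \cite{fl} and the no-ACK skeleton of \cite{nm}. It is in the tradition of hardness proofs for periodic problems \cite{orlin,barnoy}.

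\subsection{Goals, approach, and contributions}

Our aim is to locate the limits of exact solution for binary latent states. There are two contributions.

\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item Two-state POMDPs are undecidable, and can lack computable optimal policies (Theorem~\ref{thm:undec}). We design tests for which the value is at most $x^2/(1-x)$, with equality only if the belief $x$ can be steered to exactly $1/2$. The prime factorization of the posterior odds then stores the counters of a machine. The randomness of the signals forces the controller to run the machine correctly.
\item The multi-project model of \cite{nm} is EXPTIME-complete (Theorem~\ref{thm:exp}). Channels that are rarely good act as timers that compete for periods, and one further channel supplies random bits. Together they simulate an interactive proof.
\end{enumerate}

\subsection{Organization of the paper}
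Section~\ref{s:model} gives the models and the theorems. Sections~\ref{s:undec} and~\ref{s:exp} present the two reductions and can be read independently. Section~\ref{s:concl} lists open questions. All lemmas are proved in Appendices~\ref{app:A} and~\ref{app:B}.

\section{Binary-state models and main results}
\label{s:model}

All data are rational and written in binary, and $0<\beta<1$ is the discount factor. State $1$ is good and state $0$ is bad. A policy maps each finite history of signals to an action, and it is \emph{computable} if an algorithm evaluates this map. We use the standard facts for discounted models with finitely many actions: the value solves the Bellman equation, a stationary optimal policy exists, and an optimal policy takes an optimal action after every history of positive probability.

\subsection{A single project with several sensing modes}

A \emph{sensing model} is a POMDP with latent states $\{0,1\}$ and the following actions.
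\begin{itemize}[leftmargin=*]
\item \emph{Access} earns $2$ in the good state and $-1$ in the bad state. It leaves the project in state $0$.
\item Each of finitely many \emph{tests} earns $0$ and returns a signal. A \emph{live} signal $y$ has probability $P_s(y)>0$ in each state $s$ and leaves the state unchanged. All other signals are \emph{dead}, meaning that the state is certainly $0$ afterwards.
\end{itemize}
A test is \emph{nondestructive} if it never changes the state, so that its dead signals occur only in state $0$. With nondestructive tests this is a discounted Bayesian version of the sequential design of experiments for two simple hypotheses \cite{chernoff}. Write $V(x)$ for the optimal value when the state is good with probability $x$. Note that $V(0)=0$ and $V\le2$.

\subsection{The restless bandit with ACK/NACK feedback}
\label{s:rb}

In the model of \cite{nm} there are $N$ independent projects, and at most $M$ are active in each period. The state of project $n$ is a Markov chain that ignores the actions. Its transition probabilities $p_{n,ij}$ are positive and $\rho_n\triangleq p_{n,11}-p_{n,01}>0$. An active good project returns an ACK, worth $r_n>0$, with probability $\kappa_n$. In all other cases an active project returns a NACK, worth nothing. Dropping the label, the next belief is
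\[
p_{01}+\rho x\ \text{ if passive},\qquad p_{11}\ \text{ after an ACK},\qquad p_{01}+\rho\,\psi(x)\ \text{ after a NACK},
\]
where $\psi(x)\triangleq(1-\kappa)x/(1-\kappa x)$. We allow $\kappa_n=1$, which gives the perfect-sensing model of \cite{lz,gms}. Write $V^*(\mathbf x)$ for the optimal discounted reward from the belief vector $\mathbf x$.

\subsection{Statement of the theorems}

\begin{theorem}[Undecidability with two latent states]
\label{thm:undec}
For every rational $\beta\in(0,1)$ there is a sensing model with the following properties.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Given rationals $x\in(0,1)$ and $\gamma$, it is undecidable whether $V(x)\ge\gamma$. This problem is $\Pi^0_1$-complete.
\item There is a rational prior from which no optimal policy is computable.
\end{enumerate}
The model can be chosen with nondestructive tests and three signal values. If destructive tests are allowed, it can be chosen with two signal values.
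\end{theorem}

By (b), neither a finite-state controller nor a finite list of computable thresholds can describe an optimal policy. The number of latent states is the least possible.

\begin{theorem}[EXPTIME-completeness of the restless bandit]
\label{thm:exp}
Consider the model of Section~\ref{s:rb}.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item Given an instance and a rational $\eta>0$, one can compute $V^*(\mathbf x)$ to within $\eta$ in exponential time.
\item Fix a rational $\kappa\in(0,1]$ and a language $\mathcal L\in\mathrm{EXPTIME}$. From a word $w$ one can compute in polynomial time an instance with $M=1$ and $\kappa_n\equiv\kappa$, and a rational $\gamma$, such that $V^*(\mathbf x)\ge\gamma+1$ if $w\in\mathcal L$ and $V^*(\mathbf x)\le\gamma$ otherwise.
\end{enumerate}
Since $\mathrm P\ne\mathrm{EXPTIME}$, the task in \textup{(a)} has no polynomial-time algorithm.
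\end{theorem}

\begin{remark}[Scope]
Both theorems concern exact or high-precision solution. The value in Theorem~\ref{thm:undec} can still be approximated by value iteration. The instances in Theorem~\ref{thm:exp} use exponentially small probabilities and a discount factor exponentially close to $1$, so they do not preclude efficient approximation to a fixed relative accuracy. Neither theorem bears on the indexability conjecture of \cite{nm}, which concerns one project with one sensing mode.
\end{remark}

\section{Undecidability via the posterior odds}
\label{s:undec}

\subsection{Balanced tests and an upper bound on the value}

Let $u=x/(1-x)$ denote the odds. A live signal $y$ multiplies them by $P_1(y)/P_0(y)$. Call a test \emph{balanced} if the numbers
\[
\widetilde P(y)\triangleq\beta\,P_1(y)^2/P_0(y),\qquad y\text{ live},
\]
sum to $1$. They then form the \emph{tilted law} of the test. Define
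\[
\Phi(x)\triangleq\frac{x^2}{1-x},
\]
and call the odds $u\in(0,\infty)$ \emph{tight} if $V(x)=\Phi(x)$ at the corresponding belief.

\begin{lemma}[The bound and its equality case]
\label{lem:bound}
Suppose that every test is balanced.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item $V\le\Phi$ on $(0,1)$, and the set of tight odds is bounded.
\item If some rule for choosing tests takes the odds from $u$ to exactly $1$ almost surely under the tilted laws, then $u$ is tight.
\item Let $u$ be tight. Access is optimal at $u$ only if $u=1$. If a test is optimal at $u$, each of its live signals leads to tight odds. Some finite sequence of optimal tests and live signals leads from $u$ to $1$.
\end{enumerate}
\end{lemma}

We use two kinds of balanced tests. A \emph{binary sensor} has likelihood ratios $0<L^-<1<L^+$ satisfying
\begin{equation}
\label{eq:conic}
(L^+-1)(1-L^-)=1/\beta-1.
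\end{equation}
Its two signals are live, with probabilities
\[
P_0(+)=\frac{1-L^-}{L^+-L^-},\qquad P_0(-)=\frac{L^+-1}{L^+-L^-},\qquad P_1(\pm)=L^\pm P_0(\pm).
\]
It is balanced because $\sum_yP_1(y)^2/P_0(y)=1+(L^+-1)(1-L^-)$.

A \emph{boost} with factor $s\ge1/\beta$ has a live signal \emph{pass} that multiplies the odds by $s$. It can be built in either of two ways.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \emph{Nondestructive, three signals.} Put $\alpha=(1/\beta-1)/(s-1)\in(0,1]$. The signals pass, blank and fail have probabilities $(\alpha,1-\alpha,0)$ in state $1$ and $(\alpha/s,1-\alpha,\alpha-\alpha/s)$ in state $0$.
\item \emph{Destructive, two signals.} The test passes with probability $1/(\beta s)$ in state $1$ and $1/(\beta s^2)$ in state $0$. Otherwise it fails and leaves the project in state $0$.
\end{enumerate}
In both cases fail is dead, and the sum of $P_1^2/P_0$ over live signals is $1/\beta$. A blank does not change the odds. Under the tilted law, a boost that is repeated passes almost surely.

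\subsection{Counter machines as lattice games}

A nondeterministic \emph{counter machine} has finitely many locations, $d$ counters, and finitely many transitions $\theta=(\ell_\theta,\ell'_\theta,v_\theta,Z_\theta)$. Here $\ell_\theta\ne\ell'_\theta$ are locations, $v_\theta\in\Z^d$ and $Z_\theta\subseteq\{1,\dots,d\}$. Put
\[
C_\theta\triangleq\{c\in\Z_+^d: c_j=0\text{ for all }j\in Z_\theta\},\qquad \Delta\triangleq\max_\theta|v_\theta|,
\]
where $|\cdot|$ is the $\ell^1$ norm. Transition $\theta$ is \emph{enabled} at the configuration $(\ell,c)$ if $\ell=\ell_\theta$ and $c+v_\theta\in C_\theta$. It leads to $(\ell'_\theta,c+v_\theta)$. This format includes increments, decrements and zero tests. A loop at one location can be removed by inserting another location.

In a sensing model every action is available at every belief, so the rules of the machine cannot be imposed directly. We encode them in \emph{moves} that are available everywhere. Consider the lattice $\Z^D$ with one coordinate for each location, one for each counter, and two \emph{checker} coordinates $G_\theta,G'_\theta$ for each transition. Write $e_i$ for its unit vectors, and regard counter vectors as lattice vectors. A move $a$ is a pair $(m_a^-,m_a^+)$ of lattice vectors, and its \emph{outcomes} at $z$ are $z+m_a^\pm$. For every $\theta$, every $H\in\{G_\theta,G'_\theta\}$ and every counter $j\notin Z_\theta$ we introduce these moves:
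\[
\begin{array}{l|ll}
 & m_a^- & m_a^+\\ \hline
\text{transition} & -e_{\ell_\theta}+v_\theta+e_{\ell'_\theta} & -e_{\ell_\theta}+v_\theta+e_{G_\theta}\\
\text{countdown} & -e_H-e_j+e_{G_\theta} & -e_H-e_j+e_{G'_\theta}\\
\text{discharge} & -e_H & -e_H
\end{array}
\]
The configuration $(\ell,c)$ is represented by $e_\ell+c$. A transition move either advances the machine or starts a check that the transition was enabled. Countdowns and discharges are called \emph{checker moves}, and we say that they \emph{consume} $H$.

Given $\mathcal W\subseteq\Z^D$, a move is \emph{safe} at $z\in\mathcal W$ if both its outcomes lie in $\mathcal W$. The set $\mathcal W$ is \emph{viable} if from each of its points some finite sequence of safe moves and outcomes leads to $0$.

\begin{lemma}[Safe moves obey the machine]
\label{lem:viable}
Let $\mathcal W$ be viable and let $e_\ell+c\in\mathcal W$. Every move that is safe at $e_\ell+c$ is the transition move of a transition enabled at $(\ell,c)$.
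\end{lemma}

\subsection{Embedding the game in the odds}

Choose distinct primes $\omega_1,\dots,\omega_D$ that do not occur in the factorization of $\beta$, and write $\omega^z=\prod_i\omega_i^{z_i}$. We give each move $a$ a binary sensor, treating the checker moves first. Take distinct primes $p,p'$ that occur in none of $\beta$, $1/\beta-1$, the $\omega_i$ and the ratios already chosen. Set
\[
L_a^-=\frac{p}{p+p'},\qquad L_a^+=1+\Bigl(\frac1\beta-1\Bigr)\frac{p+p'}{p'}.
\]
Then \eqref{eq:conic} holds. Let $n_a^\pm$ be the least integers for which
\begin{equation}
\label{eq:boost}
s_a^\pm\triangleq\beta^{-n_a^\pm}\,\omega^{m_a^\pm}/L_a^\pm\ \ge\ 1/\beta.
\end{equation}
Let $K\ge1$ be an integer upper bound on the $n_a^\pm$ of the checker moves. For each transition move, take $p'$ so much larger than $p$ that $n_a^-\le-K\Delta$. Let $K'\ge0$ be an integer upper bound on the $n_a^+$ of the transition moves.

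The tests of the model are these sensors, the boosts with factors $s_a^\pm$, and the boost with factor $1/\beta$. To a configuration we assign the odds
\[
u(\ell,c)\triangleq\beta^{f(c)}\omega^{e_\ell+c},\qquad f(c)\triangleq K'+K(|c|+\Delta+1).
\]

\begin{proposition}[Tight odds and infinite runs]
\label{pro:runs}
The odds $u(\ell,c)$ are tight if and only if the machine has an infinite run from $(\ell,c)$. In that case an infinite run can be computed from any policy that is optimal at these odds.
\end{proposition}

\begin{proof}
Suppose there is an infinite run. To \emph{play} move $a$, use its sensor, and after the signal $\pm$ repeat the boost $s_a^\pm$ until it passes. By \eqref{eq:boost}, this changes odds $\beta^f\omega^z$ into $\beta^{f-n_a^\pm}\omega^{z+m_a^\pm}$.

Play the transition moves of the run until the first signal $+$. Under the tilted laws this happens almost surely, since there are finitely many sensors. Each signal $-$ raises $f$ by at least $K\Delta$, so $f\ge f(c')$ at every configuration $(\ell',c')$ visited. After the signal $+$ the odds are $\beta^f\omega^{e_{G_\theta}+c''}$ with $c''\in C_\theta$ and $f\ge K(|c''|+1)$. Play $|c''|$ countdowns and one discharge, each consuming the checker currently present. The odds become $\beta^f$ with $f\ge0$, and $f$ boosts by $1/\beta$ bring them to $1$. By Lemma~\ref{lem:bound}(b), $u(\ell,c)$ is tight.

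For the converse, we first show that $\beta$, the $\omega_i$ and the $L_a^\pm$ are multiplicatively independent. In a relation involving some sensor, consider the last one constructed, with primes $p,p'$. Among the numbers chosen up to that point, only $L_a^+$ has nonzero $p'$-adic valuation, so its exponent is zero. The $p$-adic valuation then shows that the exponent of $L_a^-$ is zero. Hence no sensor is involved, and $\beta$ and the $\omega_i$ are independent by their choice.

On the group $\Gamma$ generated by these numbers we may therefore define a homomorphism $\pr:\Gamma\to\Z^D$ by
\[
\pr(\beta)=0,\qquad \pr(\omega_i)=e_i,\qquad \pr(L_a^\pm)=m_a^\pm.
\]
Every boost factor lies in its kernel. Let $\mathcal W$ be the image of the tight odds in $\Gamma$. By Lemma~\ref{lem:bound}(c), if the sensor of $a$ is optimal at a tight $u\in\Gamma$, then $a$ is safe at $\pr(u)$. The same part of the lemma shows that $\mathcal W$ is viable.

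Now let $u(\ell,c)$ be tight, and run an optimal policy from it. Answer every boost with pass and every sensor with $-$. These histories have positive probability, and the odds stay tight. While their image represents a configuration, they differ from $1$, so the policy does not access. A boost leaves the image unchanged. By Lemma~\ref{lem:viable}, a sensor must belong to an enabled transition, and the signal $-$ moves the image to the next configuration. Tight odds are bounded and each pass multiplies the odds by at least $1/\beta$, so there are only finitely many boosts in a row. The sensors chosen thus spell out an infinite run.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:undec}}

We use two classical facts. Deterministic counter machines compute all partial recursive functions \cite{minsky}. Also, there is an infinite decidable binary tree with no computable infinite path \cite{kleene}.

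Take a machine with two disjoint parts. The first is deterministic, and the set of inputs on which it runs forever is $\Pi_1^0$-complete. The second stores a binary string, initially empty. It repeatedly appends a bit of its choice and tests membership in the tree, and it stops if the test fails. This part has infinite runs, and each of them computes an infinite path of the tree.

Apply Proposition~\ref{pro:runs}. Since $V\le\Phi$, the first part reduces a $\Pi_1^0$-complete set to the question whether $V(x)\ge\Phi(x)$, with $x$ and $\Phi(x)$ rational. The problem lies in $\Pi_1^0$ because finite-horizon values approximate $V$ with a known error. This proves (a). For (b), take the prior assigned to the initial configuration of the second part. A computable optimal policy would yield a computable infinite path. The two versions of the boost give the last two assertions. \qed

\section{EXPTIME-hardness via the no-ACK skeleton}
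\label{s:exp}

Fix $\kappa$ and $\mathcal L$ as in Theorem~\ref{thm:exp}(b), and put $q\triangleq\kappa/2$.

\subsection{Register programs}

A \emph{register program} has $m$ Boolean registers, initially $0$. It has a list of $R$ instructions that is repeated forever, and each repetition is a \emph{cycle}. There are three kinds of instruction.
\begin{itemize}[leftmargin=*]
\item $\mathrm{Set}(i)$: the controller writes a bit of its choice in register $i$.
\item $\mathrm{Toss}(i)$: a fresh random bit, equal to $1$ with probability $q$, is shown to the controller, who then writes a bit in register $i$. Writing the other value is a \emph{lie}.
\item $\mathrm{Check}(C)$: here $C$ is a disjunction of three literals on distinct registers. The check \emph{fails} if $C$ is false.
\end{itemize}

\begin{lemma}[A hard problem for register programs]
\label{lem:program}
From $w$ one can compute in polynomial time a register program and a positive integer $H$, written in binary, with the following properties.
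\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item If $w\in\mathcal L$, some strategy never fails a check and tells at most $q^2/8$ lies in expectation.
\item If $w\notin\mathcal L$, every strategy lies or fails a check within $H$ cycles with probability at least $3q/4$.
\end{enumerate}
\end{lemma}

\subsection{Timers and legal schedules}

A \emph{timer} $n$ has a positive integer $k_n$ and a fictitious last activation in a period $t_n<0$. The \emph{gap} of an activation is the time elapsed since the previous one. A \emph{rigid} timer allows only the gap $k_n$, and a \emph{flexible} timer allows the gaps $k_n$ and $k_n+1$. Besides the timers there is one unconstrained project, the \emph{coin}. A schedule is \emph{legal through period $t$} if, in each period up to $t$, exactly one project is active, no timer is activated too early, and no timer misses its last allowed period.

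\begin{lemma}[Legal schedules execute programs]
\label{lem:schedule}
From a register program one can construct in polynomial time a family of timers, a polynomially bounded integer $T\ge\max_n\{k_n,|t_n|\}$, and a $T$-periodic set $\mathcal C$ of positive periods, as follows. Time is divided into consecutive \emph{sweeps}, one for each executed instruction, and a cycle takes $T$ periods. The set $\mathcal C$ consists of one period from each Toss sweep. Moreover:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=*]
\item In a Set or Toss sweep a legal schedule makes one binary choice, which we regard as the bit written. Both choices can be completed legally. A Check sweep can be completed legally if and only if its clause is true.
\item For $t\in\mathcal C$, a legal schedule activates the coin in period $t-1$ and makes its choice in period $t$. It writes $1$ exactly when it activates the coin again.
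\item If $t\notin\mathcal C$ and the schedule is legal through $t+1$, the coin is not active in both $t-1$ and $t$.
\end{enumerate}
\end{lemma}

\subsection{An idealized scheduling problem}

Apply Lemma~\ref{lem:schedule} to the program of Lemma~\ref{lem:program}, and define
\[
\beta\triangleq1-\frac1{3HT},\qquad W\triangleq\frac8{1-\beta},\qquad F(g)\triangleq W\sum_{j=0}^{g-1}\beta^{-j}.
\]
Then $\beta^{HT}\ge2/3$. Let $d_n=W\beta^{-k_n}$ if timer $n$ is flexible, and half of this if it is rigid. The \emph{ideal problem} allows at most one activation per period and pays as follows.
\begin{itemize}[leftmargin=*]
\item Timer $n$, activated with gap $g$, pays
\[
f_n(g)\triangleq\begin{cases}0,&g<k_n,\\ F(k_n),&g=k_n,\\ F(k_n)+d_n,&g>k_n.\end{cases}
\]
\item Activating the coin in period $t$ reveals $\xi_t$. These variables are independent, and equal $1$ (ACK) with probability $q$ and $-q/(1-q)$ (NACK) otherwise. The coin pays $\xi_{t-1}$ if it was also active in period $t-1$, and $0$ if not.
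\item An idle period pays $-W$.
\end{itemize}
The following number is rational and computable in polynomial time:
\[
\gamma_0\triangleq W\sum_n\sum_{t>t_n}\beta^t+q\sum_{t\in\mathcal C}\beta^t.
\]

\begin{lemma}[Value of the ideal problem]
\label{lem:ideal}
If $w\in\mathcal L$, some policy that is always legal earns at least $\gamma_0-q^2/8$. If $w\notin\mathcal L$, every policy earns at most $\gamma_0-q^2/2$.
\end{lemma}

\subsection{Realization by two-state channels}

A timer is realized by a channel that is very rarely good. Along its no-ACK skeleton, its belief recovers after each activation so abruptly that its reward has essentially three levels. The coin is a symmetric channel with very weak memory.

\begin{lemma}[Realization]
\label{lem:real}
One can compute in polynomial time an instance of the model of Section~\ref{s:rb}, with $M=1$, $\kappa_n\equiv\kappa$ and discount factor $\beta$, and a rational $\Lambda$, such that
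\[
J^{\mathrm{legal}}-\frac{q^2}{16}\ \le\ V^*(\mathbf x)-\frac{\Lambda}{1-\beta}\ \le\ J^{\mathrm{all}}+\frac{q^2}{16}.
\]
Here $J^{\mathrm{all}}$ is the optimal value of the ideal problem, and $J^{\mathrm{legal}}$ is the supremum over its always legal policies.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:exp}}

By Lemmas~\ref{lem:ideal} and~\ref{lem:real}, the quantity $V^*(\mathbf x)-\Lambda/(1-\beta)-\gamma_0$ is at least $-3q^2/16$ if $w\in\mathcal L$, and at most $-7q^2/16$ otherwise. Multiplying all rewards by $4/q^2$ gives (b).

For (a), put $\bar r=\sum_nr_n$. The value of a fixed policy is affine in each initial belief and lies in $[0,\bar r/(1-\beta)]$. Hence $V^*$ is Lipschitz in each coordinate with constant $\bar r/(1-\beta)$. Round the initial beliefs, and all updated beliefs, to a grid of mesh $\mu$. Since the Bellman operator is a contraction, the value changes by at most $N\mu\bar r/(1-\beta)^2$. This is at most $\eta$ for a $\mu$ with polynomially many bits. The rounded problem is a finite Markov decision process of exponential size, which linear programming solves in exponential time. \qed

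\section{Conclusions}
\label{s:concl}

A one-dimensional belief does not make a control problem exactly solvable. With a choice of tests, a single binary project can simulate arbitrary computation. With one sensing mode and many independent channels, the problem is EXPTIME-complete, even though the controller has no influence on the channels.

Several questions are left open. Our undecidability proof relies on tests that preserve the latent state. We do not know whether the problem remains undecidable when all transition probabilities are positive, when all tests are both binary and nondestructive, or when the question is the strict inequality $V(x)>\gamma$. We also do not know whether Theorem~\ref{thm:exp} extends to the average criterion, under which the initial phases of the timers are forgotten.

\appendix

\section{Proof details for Section~\ref{s:undec}}
\label{app:A}

\begin{proof}[Proof of Lemma~\ref{lem:bound}]
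Fix a policy. Let $\mathcal H$ be the set of histories of live signals at which it first accesses. For $h\in\mathcal H$ of length $|h|$, let $P_s(h)$ and $\widetilde P(h)$ be the products of the one-step probabilities, and let $u_h=uP_1(h)/P_0(h)$ be the final odds. Any other access takes place in state $0$ and loses reward. The value of the policy is therefore at most
\[
\sum_{h\in\mathcal H}\beta^{|h|}\bigl(2xP_1(h)-(1-x)P_0(h)\bigr)
=\Phi(x)\sum_{h\in\mathcal H}\widetilde P(h)\Bigl[1-\bigl(1-1/u_h\bigr)^2\Bigr],
\]
with equality if it makes no other access. No history in $\mathcal H$ is a prefix of another, so $\sum_h\widetilde P(h)\le1$. This proves $V\le\Phi$ and part (b). Tight odds are bounded because $V\le2$ while $\Phi(x)\to\infty$ as $x\to1$.

For (c), access has value $3x-1=\Phi(x)-(2x-1)^2/(1-x)$. At tight odds it is therefore optimal only if $x=1/2$. Suppose instead that a test is optimal. Let $P(y\mid x)$ be the probability of signal $y$, and $x_y$ the resulting belief. Since $V(0)=0$,
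\[
\Phi(x)=\beta\sum_{y\text{ live}}P(y\mid x)V(x_y)\le\beta\sum_{y\text{ live}}P(y\mid x)\Phi(x_y)
=\beta\sum_{y\text{ live}}\frac{x^2P_1(y)^2}{(1-x)P_0(y)}=\Phi(x).
\]
Thus $V(x_y)=\Phi(x_y)$ for every live $y$. Finally, an optimal policy has value $\Phi(x)>0$, so its set $\mathcal H$ is not empty. Along any $h\in\mathcal H$ the odds stay tight, and hence $u_h=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:viable}]
Let $\loc(z)$ and $\chk(z)$ be the sums of the location and checker coordinates of $z$. Let $\size(z)$ be $\chk(z)$ plus the sum of the counter coordinates. No outcome increases $\loc$, so viability gives $\loc\ge0$ on $\mathcal W$. A checker move keeps the location coordinates, does not increase $\chk$, and lowers $\size$ by exactly $1$.

\smallskip\noindent\emph{Step 1. If $z\in\mathcal W$, $\loc(z)=0$ and $\chk(z)\le1$, then either $z=0$, or $z=e_H+c$ with $H\in\{G_\theta,G'_\theta\}$ and $c\in C_\theta$ for some $\theta$.}

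No transition move is safe where $\loc=0$, because its $+$ outcome has $\loc=-1$. So a safe path from $z$ to $0$ consists of $\size(z)\ge0$ checker moves. We use induction on $\size(z)$. If $z\ne0$, consider the first move of such a path. The induction hypothesis applies to both its outcomes.

If the move is a discharge of $H$, then $\chk(z-e_H)\le0$, so $z-e_H=0$. If it is a countdown, put $z'=z-e_H-e_j$. The outcomes $z'+e_{G_\theta}$ and $z'+e_{G'_\theta}$ are distinct and have the same value of $\chk$. Hence neither is $0$, and the checker part of each is a unit vector. These unit vectors differ by $e_{G_\theta}-e_{G'_\theta}$, so they are $e_{G_\theta}$ and $e_{G'_\theta}$. It follows that $z'\in C_\theta$. Since $j\notin Z_\theta$, the vector $z=e_H+(z'+e_j)$ has the required form.

\smallskip\noindent\emph{Step 2. Safe transition moves.}
Suppose that $z\in\mathcal W$, $\loc(z)=1$, $\chk(z)\le0$, and the transition move of $\theta$ is safe at $z$. Step 1 applies to the outcome $z-e_{\ell_\theta}+v_\theta+e_{G_\theta}$ and gives:
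\begin{enumerate}[label=(\roman*),leftmargin=*]
\item the location part of $z$ is $e_{\ell_\theta}$;
\item no checker coordinate of $z$ other than $G_\theta$ is negative;
\item $\size(z)\ge-1-\Delta$.
\end{enumerate}
When $z=e_\ell+c$, it also gives $c+v_\theta\in C_\theta$, so $\theta$ is enabled at $(\ell,c)$.

\smallskip\noindent\emph{Step 3. No checker move is safe at $e_\ell+c$.}
Suppose one is, and that it consumes $H\in\{G_\theta,G'_\theta\}$. One of its outcomes lies in
\[
\mathcal B\triangleq\{z\in\mathcal W:\ \loc(z)=1,\ \chk(z)\le0,\ z_H<0\}.
\]
A safe path from $z\in\mathcal B$ to $0$ must contain a transition move. Applying (iii) at the first such move shows that $\size\ge-1-\Delta$ on $\mathcal B$.

Start at any $z\in\mathcal B$. If no transition move is safe there, some checker move is. That move has an outcome which does not increase the coordinate $H$. This outcome lies in $\mathcal B$, has the same location part, and has smaller size. After finitely many such steps we reach $z'\in\mathcal B$ at which a transition move is safe. By (ii) it is the move of $\theta$, and by (i) the location part of $z$ is $e_{\ell_\theta}$.

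So every point of $\mathcal B$ has location part $e_{\ell_\theta}$. But the $-$ outcome of the move of $\theta$ at $z'$ lies in $\mathcal B$ and has location part $e_{\ell'_\theta}$. This contradicts $\ell'_\theta\ne\ell_\theta$.
\end{proof}

\section{Proof details for Section~\ref{s:exp}}
\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:program}]
Fortnow and Lund \cite{fl} proved that every language in EXPTIME has a public-coin interactive proof whose verifier uses polynomial space and exponential time. That is, some prover makes the verifier accept with probability at least $2/3$ if $w\in\mathcal L$, and no prover achieves more than $1/3$ otherwise. A constant number of sequential repetitions reduces both errors to $q/8$. Let $T_0=2^{\mathrm{poly}(|w|)}$ bound the number of steps. We may assume that each step reads at most one bit, either from the prover or from a fair public coin.

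Produce each fair bit by von Neumann's method: draw pairs of $q$-biased bits until the two differ, and use the first. The expected number of steps is then at most $2T_0/q$. Add a flag that equals $1$ for exactly one step, when the verifier rejects. After halting, the verifier idles. Its configuration has polynomially many bits, and one step is computed by a circuit that can be built in polynomial time. Code the initial configuration by zeros.

One cycle of the program simulates one step. It applies Set to a prover register and Toss to a coin register. For each gate, it applies Set to the gate's register and then checks clauses that force the correct value. It copies the new configuration back in the same way. Finally, it applies Toss to a further register $y$ and checks $\neg\mathrm{flag}\vee\neg y$. Short clauses are padded with registers that always hold $0$.

If $w\in\mathcal L$, follow the good prover and report all tosses truthfully, except for writing $y=0$ when the flag is raised. No check fails, and the expected number of lies is at most $(q/8)q$.

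If $w\notin\mathcal L$, put $H=\lceil16T_0/q\rceil$. Up to its first lie or failed check, a strategy defines a possibly randomized prover. Continue the true protocol arbitrarily from then on. By Markov's inequality, the verifier rejects within $H$ steps with probability at least $1-q/8-1/8\ge3/4$. The toss for $y$ in that cycle then equals $1$ with conditional probability $q$. On this event the strategy has lied or failed a check by the end of the cycle.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:schedule}]
By padding, assume that $m$ and $R$ are even.

\smallskip\noindent\emph{Blocks.}
For $b\in\Z$ put $t(b)=\lfloor85b/2\rfloor+20$. Block $b$ consists of the periods $t(b)+j$ with \emph{offset} $|j|\le20$. Block $0$ starts at period $0$, and consecutive blocks are separated by at least one period.

Let $\sigma$ be odd. A flexible timer with $k=(85\sigma-1)/2$ is said to have \emph{stride} $\sigma$, and it hops from block $b$ to block $b+\sigma$. The difference $t(b+\sigma)-t(b)$ equals $k$ for even $b$ and $k+1$ for odd $b$. So the timer's offset changes by $0$ or $+1$ on a hop from an even block (an \emph{up hop}), and by $0$ or $-1$ on a hop from an odd block (a \emph{down hop}). The two kinds alternate.

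\smallskip\noindent\emph{Lanes.}
Each visit of a flexible timer to a block will be assigned a set of offsets in $[-19,19]$, called its \emph{lanes}. These periods are \emph{open}, as is one extra period in each Toss sweep. All other periods are \emph{closed}. The pattern will have period $T$. For each closed $t\in[0,T)$, add a rigid timer with $k_n=T$ and $t_n=t-T$. In a legal schedule these timers occupy exactly the closed periods.

A lane is \emph{held} if it keeps its offset from one visit to the next. We also use three operations. During each, all other lanes are held at distance at least $2$ from one another and from every offset involved.
\begin{itemize}[leftmargin=*]
\item \emph{Shift}: $\{j\}\to\{j+1\}$ on an up hop, or $\{j\}\to\{j-1\}$ on a down hop.
\item \emph{Merge}: $\{j-1,j+1\}\to\{j,j+1\}\to\{j\}$, on an up hop followed by a down hop.
\item \emph{Split}: $\{j\}\to\{j,j+1\}\to\{j-1,j+1\}$, on an up hop followed by a down hop.
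\end{itemize}
On the first hop of a split, a timer at $j$ finds both allowed periods open. On every other hop exactly one is open. Thus a timer follows its lane and has a choice only at a split.

\smallskip\noindent\emph{Layout.}
Let $B$ be a large odd absolute constant, and put $h=B(m+1)$, which is odd. Register $i\in\{1,\dots,m\}$ is a timer of stride $h$ that visits the blocks congruent to $2Bi$ modulo $h$. These residues are distinct. One more timer, the \emph{head}, has stride $h+2$ and visits the multiples of $h+2$.

A sweep covers $h(h+2)$ consecutive blocks, starting at a multiple of $h(h+2)$. Within a sweep, the head's visit number $\nu\in\{0,\dots,h-1\}$ falls in a block congruent to $2\nu$ modulo $h$. So the head \emph{meets} register $i$ exactly once, at $\nu=Bi$, and no other block is shared. A cycle covers an even number of blocks and takes $T=85Rh(h+2)/2$ periods.

A register normally holds the lanes $-1$ and $+1$, which stand for the values $0$ and $1$. The head normally holds the lanes $6,10,14$. The fictitious activations are at the last visits to negative blocks, in lane $-1$ for registers and lane $6$ for the head.

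\smallskip\noindent\emph{Instructions.}
In a sweep for $\mathrm{Set}(i)$ or $\mathrm{Toss}(i)$, merge the lanes of register $i$ at offset $0$ and then split them, away from its meeting with the head. Let $b$ be the block in which the split offers the offsets $\{0,1\}$. Taking offset $0$ writes $0$, and taking offset $1$ writes $1$. For a Toss, also open offset $-1$ of block $b$ and put $t(b)$ in $\mathcal C$. The register arrives from offset $0$ on an up hop, so it cannot use the extra period, which must go to the coin. This gives (b).

In a Check sweep, merge the three lanes of the head into one and split them again before its first meeting. The head thereby chooses a lane, and we associate the three lanes with the three literals. For a meeting with the register of a literal, translate the head's lanes, keeping their spacing $4$, so that the literal's lane coincides with the register lane that makes it false. For all other meetings, and at the end of the sweep, return them to $6,10,14$. Each rearrangement takes a bounded number of hops, so it fits between meetings when $B$ is large enough.

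Both timers hold their lanes on the hops into and out of a meeting. Distinct open offsets in a meeting block are at least $2$ apart, so neither timer can leave its lane there. The two timers need the same period exactly when the head has chosen that register's literal and the literal is false. This proves (a).

Finally, two open periods are adjacent in only two situations. Either they are $t-1,t$ with $t\in\mathcal C$, or they are the offsets $j,j+1$ in the middle of a merge or split. In the second case the timer's deadline is at offset $j+2$ at the latest, so a schedule that is legal until then gives one of the two periods to the timer. This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ideal}]
If a timer is activated in period $t'$ and next in period $t=t'+g$, then
\[
\beta^tF(g)=W\sum_{t'<j\le t}\beta^j.
\]
We have $f_n(g)=F(g)$ for an allowed gap, and $f_n(g)\le F(g)-\frac W2\beta^{-(g-1)}$ for any other gap. Hence timer $n$ earns at most $W\sum_{t>t_n}\beta^t$ in total, with equality in an always legal schedule. If the gap after an activation at $t'$ is not allowed, or is infinite, the timer falls short of this total by at least $\frac W2\beta^{t'+1}$.

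Let $Y$ be
\[
W\sum_n\sum_{t>t_n}\beta^t+\sum_{t\in\mathcal C}\beta^t\max\{\xi_{t-1},0\}
\]
minus the realized discounted reward. The policy earns $\gamma_0-\Ex Y$. For $t\in\mathcal C$, the random bit of the Toss is $1$ if $\xi_{t-1}=1$, and $0$ otherwise. By Lemma~\ref{lem:schedule}(b), a truthful report earns $\max\{\xi_{t-1},0\}$. A lie earns less by $|\xi_{t-1}|\in[q,1]$.

If $w\in\mathcal L$, implement the strategy of Lemma~\ref{lem:program}(a) by an always legal policy. Then $Y$ is at most the number of lies, so $\Ex Y\le q^2/8$.

For a general policy, let $\tau\le\infty$ be the first period through which it is not legal. The offending timer or idle period contributes at least $\frac W2\beta^\tau$ to $Y$. By Lemma~\ref{lem:schedule}(c), the coin earns nothing outside $\mathcal C$ up to period $\tau-2$. From period $\tau-1$ on it earns at most $\beta^{\tau-1}/(1-\beta)\le\frac W4\beta^\tau$. Therefore
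\[
Y\ \ge\ \beta^\tau+q\sum_{t\le\tau-2}\beta^t\,\mathbf 1\{\text{a lie is told in period }t\}.
\]
If $\tau>HT$, the first $H$ cycles are executed without a failed check. Coin outcomes that belong to no Toss act only as private randomness. So if $w\notin\mathcal L$, Lemma~\ref{lem:program}(b) shows that with probability at least $3q/4$, either $\tau\le HT$ or a lie is told before period $HT$. Hence $\Ex Y\ge(3q/4)\,q\,\beta^{HT}\ge q^2/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
All ideal rewards have absolute value at most $\bar f\triangleq2W(T+1)$. Let $N$ count the timers and the coin. Constants in $O(\cdot)$ depend only on $\kappa$.

\smallskip\noindent\emph{Parameters.}
For a small rational constant $\delta_0>0$ depending only on $\kappa$, put
\[
\delta=\frac{\delta_0(1-\beta)^2}{\bar f},\qquad \Lambda=\frac{2\bar f}{\kappa\,\delta^T},\qquad \varepsilon=\frac{\delta(1-\beta)}{N\Lambda}.
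\]
For timer $n$, let $A_n=\Lambda+F(k_n)+d_n\le2\Lambda$. By bisection, find a rational $\rho_n>0$ with
\begin{equation}
\label{eq:rho}
|A_n\kappa\rho_n^{k_n}-d_n|\le\delta d_n.
\end{equation}
Then $\rho_n^{k_n}\le\delta^T$, so $\rho_n\le\delta$. Set
\[
p_{n,01}=\varepsilon(1-\rho_n),\qquad p_{n,10}=(1-\varepsilon)(1-\rho_n),\qquad x_n=\varepsilon\bigl(1-\kappa\rho_n^{|t_n|}\bigr),
\]
so that the stationary belief is $\varepsilon$. Define $r_n$ by
\begin{equation}
\label{eq:r}
r_n\kappa\varepsilon\Bigl(1+\frac{\beta\kappa\rho_n}{1-\beta\rho_n}\Bigr)=A_n.
\end{equation}
The coin has $\rho=1/\Lambda\le\delta$, $p_{01}=p_{10}=(1-\rho)/2$, reward $2\Lambda/\kappa$ and initial belief $1/2$. All these numbers have polynomially many bits.

\smallskip\noindent\emph{Step 1. Passing to the skeleton.}
Call a belief vector \emph{quiet} if each timer $n$ has belief in $[\varepsilon(1-\rho_n),\varepsilon]$. The initial vector is quiet, and it stays quiet until a timer returns an ACK.

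The latent chains ignore the actions. So a project with belief $x$ and stationary belief $x^0$ contributes at most
\[
r\kappa\Bigl[\frac{x^0}{1-\beta}+\frac{x-x^0}{1-\beta\rho}\Bigr],
\]
and it contributes exactly this if it is always active. Put $U=2N\Lambda/(1-\beta)$. It follows that $0\le V^*\le U$ on quiet vectors. It also follows that, just after an ACK of timer $n$ from a quiet vector,
\[
0\le V^*-\frac{r_n\kappa\rho_n}{1-\beta\rho_n}\le U.
\]
That ACK has probability $\kappa x\le\varepsilon$, where $x$ is the timer's belief. By \eqref{eq:r}, the Bellman term for activating timer $n$ at a quiet vector is therefore within $\varepsilon U=2\delta$ of
\[
A_nx/\varepsilon+\beta V^*(\text{beliefs after a NACK}).
\]
Define the \emph{skeleton problem} by letting timers always return NACK and pay $A_nx/\varepsilon$, with the coin unchanged. By contraction, its value on quiet vectors is within $2\delta/(1-\beta)$ of $V^*$.

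\smallskip\noindent\emph{Step 2. Rewards in the skeleton problem.}
Subtract $\Lambda$ from the reward of every period. If timer $n$ was last activated $g$ periods ago at belief $x'$, then
\[
x/\varepsilon=1-\rho_n^g\bigl(1-\psi(x')/\varepsilon\bigr)=1-\rho_n^g\bigl(\kappa+O(\delta)\bigr).
\]
The last expression is also valid before the first activation, by the choice of $x_n$. By \eqref{eq:rho}, the net reward is
\[
F(k_n)+d_n-d_n\rho_n^{\,g-k_n}\bigl(1+O(\delta)\bigr).
\]
For $g\ge k_n$ this equals $f_n(g)+O(\bar f\delta)$. For $g<k_n$ it is at most $\bar f-d_n/(2\delta)\le0=f_n(g)$. An idle period has net reward $-\Lambda\le-W$.

The coin's belief is always within $\delta$ of $1/2$, so its ACK probability is within $\delta$ of $q$. Its net expected reward is $2y-1$, where $y$ is its posterior at the end of the previous period ($y=1/2$ initially). This equals $1$ after an ACK and $O(\delta)$ after a passive period. After a NACK it equals $2\psi(1/2)-1+O(\delta)=-q/(1-q)+O(\delta)$.

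Thus, along every history, the net skeleton reward of a period is at most the ideal reward plus $O(\bar f\delta)$. Along a legal history the two agree to within $O(\bar f\delta)$.

\smallskip\noindent\emph{Step 3. Coupling.}
In both problems a policy is a function of the coin's feedback. The two feedback sequences can be coupled so that they agree during the first $t$ periods with probability at least $1-t\delta$. Changing from one law to the other alters the expected discounted ideal reward by at most $2\bar f\delta\sum_tt\beta^t\le2\bar f\delta/(1-\beta)^2$. The errors of the three steps add up to $O(\bar f\delta/(1-\beta)^2)=O(\delta_0)$. This is at most $q^2/16$ for small enough $\delta_0$.
\end{proof}

\end{document}
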